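# Sharp Convergence Bounds for Datalog over $p$-Stable Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datalog over a commutative semiring is evaluated by iterating a polynomial function until its value stops changing. For a $p$-stable semiring and $N$ ground output atoms, the worst-case number of iterations was known to lie between $(p+1)N$ and $(2p+2)N$. We show that it is $(p+2)N-\Theta(\lceil N/(p+1)\rceil)$, and that it is exactly $(p+2)N-1$ when $p\ge 2N+2$. If addition is idempotent, or if $p\le1$, it is exactly $(p+1)N$. The upper bounds rest on a transfer theorem: over any naturally ordered commutative semiring, a superadditive bound on the iterations of linear programs also holds for all programs. The new lower bound uses a finite semiring and a linear program.

## 1 Introduction

A datalog program with $N$ ground output atoms reaches its fixpoint within $N$ iterations, because each iteration before the fixpoint derives a new fact. This argument fails once recursion is combined with aggregation, since the value of one atom can then change many times.

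Abo Khamis, Ngo, Pichler, Suciu and Wang [1] introduced the language $\mathsf{datalog}^\circ$ to study such recursion. Its relations take values in a *partially ordered pre-semiring*, or POPS. Their main theorem says that convergence is governed by a semiring inside the POPS, called its *core*. In particular, the number of iterations can be bounded independently of the input values exactly when the core is *$p$-stable* for some $p$. This means that every element $u$ satisfies
$$1+u+\cdots+u^p=1+u+\cdots+u^{p+1}.$$
They prove the upper bound $\sum_{i=1}^N(p+2)^i$, and give a linear program that needs $(p+1)N$ iterations.

Im, Moseley, Ngo and Pruhs [6, 7] obtained polynomial bounds. Frisk, Im, Koutris, Moseley, Ngo, Pruhs and Zhao [5] then proved the bound $(2p+2)N$, and $(2p+1)N$ for linear programs. These results leave a factor of about two. They also leave open whether $(p+1)N$ is the true answer, and whether non-linear recursion is slower than linear recursion.

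In this paper we determine the leading and second terms of the worst case, and the order of the third term. The answer is in general larger than $(p+1)N$, and linear programs already achieve it to this precision.

### 1.1 Overview of the Results

Grounding a $\mathsf{datalog}^\circ$ program over a POPS $\mathbf P$ gives a polynomial function $f:P^N\to P^N$, with one variable for each ground atom of an output (IDB) predicate. The naïve algorithm computes the iterates $f^{(q)}(\bot)$. We say that $f$ is *$q$-stable*, or that the program *converges in $q$ steps*, if $f^{(q)}(\bot)=f^{(q+1)}(\bot)$. The function is *linear* if all its monomials have degree at most one.

As in [1], multiplication is commutative and satisfies $u\cdot\bot=\bot$. A $p$-stable semiring is a POPS with $\bot=0$, and is its own core.

**Example 1.1.** Consider the linear system
$$v=1+xv+cw,\qquad w=v+yw$$
with variables $v,w$ and coefficients $x,y,c$. Over an idempotent $p$-stable semiring it converges in $2p+2$ steps. For every $p\ge6$ we will construct a $p$-stable semiring over which it needs $2p+3$ steps. The monomial $xc^py$ first appears at that step, and the earlier monomials do not absorb it.

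**Theorem 1.2.** *Let $\mathbf P$ be a POPS whose core is $p$-stable, and let $N\ge1$ be the number of ground IDB atoms.*

1. *Every program over $\mathbf P$ converges in*
$$(p+2)N-\left\lceil \frac{N}{3p+9}\right\rceil$$
*steps.*
2. *If $p\le1$, or if addition in the core is idempotent, every program converges in $(p+1)N$ steps. For all $p$ and $N$, a linear program over some idempotent $p$-stable semiring needs this many.*
3. *For every $p\ge6$ there is a finite $p$-stable semiring over which, for every $N$, some linear program needs at least*
$$(p+2)N-\left\lceil \frac{N}{\lfloor p/2\rfloor-1}\right\rceil$$
*steps.*

Let $\tau(p,N)$ be the worst-case number of steps over all POPS with a $p$-stable core. Using item 2 as the lower bound for $p\le5$, we obtain the following.

**Corollary 1.3.** *For all $p\ge0$ and $N\ge1$, with absolute implied constants,*
$$\tau(p,N)=(p+2)N-\Theta\!\left(\left\lceil \frac N{p+1}\right\rceil\right).$$
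*If $p\ge2N+2$, then $\tau(p,N)=(p+2)N-1$.*

We prove the upper bounds for linear functions and extend them by the next theorem. It concerns one semiring at a time and loses no iterations.

**Theorem 1.4.** *Let $S$ be a naturally ordered commutative semiring, and let $\lambda:\mathbb N\to\mathbb N$ satisfy $\lambda(m)+\lambda(n)\le\lambda(m+n)$. Suppose that, for all $n\ge1$, every linear function $S^n\to S^n$ is $\lambda(n)$-stable. Then every polynomial function $S^N\to S^N$ is $\lambda(N)$-stable.*

For example, let $\mathsf{Trop}_p^+$ be the semiring of the $p+1$ shortest path lengths. Linear functions in $n$ variables over it are $(p+1)n$-stable [1, Sec. 5.5]. Theorem 1.4 gives the same bound for all programs over this semiring.

### 1.2 Paper organization

Sec. 2 collects basic facts on absorption and parse trees. Sec. 3 proves Theorem 1.4. Sec. 4 gives the upper bounds for linear functions, and Sec. 5 gives the lower bounds. Sec. 6 passes from semirings to POPS and completes the proof of Theorem 1.2. Sec. 7 discusses related work, and Sec. 8 concludes.

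## 2 Stable Semirings and Parse Trees

### 2.1 Absorption

All semirings are commutative. Write $u^{(p)}=1+u+\cdots+u^p$, and write $a\preceq b$ if $a+c=b$ for some $c$. A semiring is *naturally ordered* if $\preceq$ is antisymmetric. Every $p$-stable semiring is naturally ordered [1, Sec. 5.1].

We say that $b$ *absorbs* $a$, written $a\lhd b$, if $a+b=b$.

**Lemma 2.1.** *The following hold in a naturally ordered semiring.*

- *(a) If $a'\preceq a\lhd b\preceq b'$, then $a'\lhd b'$.*
- *(b) If $a\lhd b$ and $a'\lhd b$, then $a+a'\lhd b$, and $ac\lhd bc$ for all $c$.*
- *(c) If $a\preceq b$ and $a'\lhd b$, then $a+a'\preceq b$.*
- *(d) If the semiring is $p$-stable, then $u^{p+1}\lhd u^{(p)}$, and $ku\preceq(p+1)u$ for all $k\in\mathbb N$.*

*Proof.* For (a), we have $b\preceq b+a'\preceq b+a=b$. Hence $b+a'=b$, and therefore $b'+a'=b'$. Parts (b) and (c) follow from the definitions. Part (d) is the $p$-stability of $u$ and of $1$. ∎

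### 2.2 Parse Trees

Fix a polynomial function $f$ over a naturally ordered semiring. Each monomial $a\,x_{v_1}\cdots x_{v_k}$ of $f_v$ is a *production*, with head $v$, coefficient $a$, and an ordered list of child labels $v_1,\dots,v_k$. A constant monomial is given one child, with a special label $\star$.

A *tree* is either a leaf labelled $\star$, or a node labelled $v$ that carries a production with head $v$ and has subtrees with the prescribed root labels. Its *value* $Y(T)$ is the product of its coefficients. A leaf has height $0$ and value $1$.

Let $z_{q,v}$ be the sum of the values of the trees with root label $v$ and height at most $q$. By distributivity and induction on $q$ (see [4]),
$$z_{q,v}=f^{(q)}(0)_v\qquad(v\ne\star).$$

Call a tree $T$ with root label $v$ *$q$-absorbed* if $Y(T)\lhd z_{q,v}$. Call it *$q$-settled* if it is $q$-absorbed or has height at most $q$. Both properties persist when $q$ increases. To show that $f$ is $q$-stable, it suffices to show that every tree of height greater than $q$ is $q$-absorbed.

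**Lemma 2.2.**

- *(a) If all immediate subtrees of $T$ are $q$-settled, then $T$ is $(q+1)$-settled. If in addition one of them is $q$-absorbed, then $T$ is $(q+1)$-absorbed.*
- *(b) Let $\mathcal T$ be a finite set of distinct $q$-settled trees with the same root label as $T$. If $Y(T)\lhd\sum_{T'\in\mathcal T}Y(T')$, then $T$ is $q$-absorbed.*

*Proof.* Let $v$ be the root label of $T$.

(a) This is clear if all the subtrees $T_i$ have height at most $q$. Suppose that one of them, say $T_1$, is $q$-absorbed. Each $T_i$ satisfies $Y(T_i)\preceq z_{q,v_i}$, so
$$Y(T)\lhd a\,z_{q,v_1}\prod_{i>1}Y(T_i)\preceq z_{q+1,v}.$$

(b) The members of $\mathcal T$ of height at most $q$ are distinct, so their values sum to an element $\preceq z_{q,v}$. The other values are absorbed by $z_{q,v}$. Apply Lemma 2.1(c) and then (a). ∎

Distinctness in (b) matters when addition is not idempotent. Much of the work below goes into securing it.

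## 3 From Linear to Polynomial Functions

In this section we prove Theorem 1.4. A downward path in a tree can be viewed as a walk of a linear system, with the subtrees beside the path as coefficients. Shortening that walk may, however, move a tall side subtree further down. We control this by first rearranging the tree so that a family of paths covers as many nodes as possible.

### 3.1 Markings

A *step* consists of a production $r$, a child position $i$, and a *side subtree* at each other child position. Its *type* is $(r,i)$. Its *source* is the head of $r$, and its *target* is the $i$-th child label. Its value is the coefficient of $r$ times the values of the side subtrees.

A *walk* is a sequence of steps in which each target is the next source. If $W$ is a walk ending at the root label of a tree $U$, then $W[U]$ is the tree obtained by stacking $W$ above $U$.

A *segment* of a tree is a downward path $\nu_0,\dots,\nu_m$ with $m\ge1$. Its *top* is $\nu_0$, its *foot* is $\nu_m$, and its *nodes* are $\nu_0,\dots,\nu_{m-1}$. The foot is not counted as a node of the segment. A segment defines a walk of length $m$. It is *closed* if its top and foot have the same label, and *main* if it runs from the root to a leaf.

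**Definition 3.1.** A *marking* is a family of node-disjoint segments, one main and the others closed. For the one-leaf tree we allow the empty marking. The nodes of the segments are *marked*. The *size* of the marking is the number of marked nodes. Its *profile* is the vector that counts the steps of each type in its segments.

Two trees are *equivalent* if they have the same root label and use each production equally often. Equivalent trees have the same value.

Let $\sigma$ be a segment whose walk goes from $s$ to $t$. Let $G_\sigma$ be the multigraph on labels whose edges are the distinct steps of $\sigma$. For a step $e$ of $\sigma$, let $d(e)$ be the distance in $G_\sigma$ from the target of $e$ to $t$.

**Lemma 3.2.** *Fix an occurrence of a step $e$ in $\sigma$, and a shortest path $Q$ in $G_\sigma$ from its target to $t$. The steps of $\sigma$ can be reordered into a walk $W_1e\widetilde Q$ from $s$ to $t$, where $\widetilde Q$ is $Q$ with closed walks inserted at its vertices.*

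*Proof.* The path $Q$ repeats no vertex, so the steps of $eQ$ are distinct. Remove one occurrence of each. The remaining steps have the degree balance of a walk from $s$ to the source of $e$. They therefore decompose into such a walk, possibly empty, and closed walks.

Append $eQ$ to the first walk. Since $G_\sigma$ is connected, the closed walks can then be spliced in one at a time at shared vertices. ∎

We use the lemma to *open $\sigma$ at $e$ along $Q$*, as follows.

1. Reorder the steps as in the lemma, each carrying its side subtrees and their segments.
2. Unmark the $d(e)$ nodes of $Q$.
3. Make the inserted closed walks into closed segments.

The resulting tree is equivalent to the original. The path formed by $W_1$ and the node of $e$ stays marked, and it can now be continued into a side subtree of $e$.

### 3.2 Optimal Markings

Fix an equivalence class of trees, which is a finite set. Among all its trees and their markings, choose a tree $T$ and a marking by these criteria, in order:

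1. largest size;
2. lexicographically largest profile, for a fixed order of the types;
3. fewest segments.

**Lemma 3.3.** *Nodes of different segments have different labels.*

*Proof.* Suppose $\sigma$ and $\sigma'$ both have a node labelled $v$. Name them so that the top of $\sigma'$ is at least as close to the root as the top of $\sigma$. Then $\sigma$ is closed, and $\sigma'$ does not lie in a side subtree of $\sigma$.

Write the walk of $\sigma$ as $W_aW_b$, where $W_b$ starts at $v$. Cut it out together with its side subtrees, and insert $W_bW_a$ directly above the node of $\sigma'$ labelled $v$. The two segments merge, while the size and profile are unchanged. This contradicts criterion 3. ∎

**Lemma 3.4.** *Let $\sigma$ be a segment from label $s$ to label $t$, and let $U$ be the subtree at its foot. The map $W\mapsto W[U]$ is injective on the walks from $s$ to $t$ in $G_\sigma$.*

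*Proof.* Suppose two different walks give the same tree. Neither is a prefix of the other, since the trees would then differ in size. Removing their common prefix gives
$$(eQ)[U]=(e'Q')[U],\qquad e\ne e'.$$
The steps $e$ and $e'$ use the same production. Their positions differ, since otherwise their side subtrees would also agree. Hence $Q'[U]$ is a side subtree of $e$, and $Q[U]$ is a side subtree of $e'$.

Take an occurrence of $e$ in $\sigma$. In its side subtree $Q'[U]$, the nodes along $Q'$ carry labels of nodes of $\sigma$. By Lemma 3.3 they are unmarked. Open $\sigma$ at $e$ and continue it along $Q'$. The new segment again goes from $s$ to $t$, so we obtain a marking, and its size has changed by $|Q'|-d(e)$.

Criterion 1 gives $|Q'|\le d(e)\le|Q|$. Symmetrically, $|Q|\le d(e')\le|Q'|$. Thus $Q$ and $Q'$ are shortest paths of equal length.

We may therefore perform the exchange by opening along $Q$ itself. This preserves the size and changes the profile by
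$$\Delta=\operatorname{profile}(e'Q')-\operatorname{profile}(eQ).$$
The symmetric exchange changes the profile by $-\Delta$. Criterion 2 forces $\Delta=0$.

The type of $e'$ differs from that of $e$, so it must occur in $Q$. Then $Q$ reaches the target of $e'$ after at least one step. This gives $d(e')<|Q|$, a contradiction. ∎

### 3.3 Proof of the Transfer Theorem

Assume the hypotheses of Theorem 1.4, and keep the optimal marking of $T$. Let $n_\sigma$ be the number of distinct labels on the nodes of $\sigma$. Call $\sigma$ *long* if it has more than $\lambda(n_\sigma)$ nodes.

An *entry* is a node $\nu$ that is unmarked or is the top of a segment. The subtree $T_\nu$ at an entry contains all or none of the nodes of each segment. Define two numbers:

- $\beta(\nu)$ is the sum of $\lambda(n_\sigma)$ over the segments in $T_\nu$.
- $g(\nu)$ is the largest size of a marking of a tree equivalent to $T_\nu$, minus the number of currently marked nodes in $T_\nu$.

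**Lemma 3.5.** *For every entry $\nu$ we have $g(\nu)\ge0$. For $q=g(\nu)+\beta(\nu)$, the tree $T_\nu$ is $q$-settled. If it contains a long segment, it is $q$-absorbed.*

*Proof.* We use induction from the leaves. At a leaf, $g=\beta=0$.

Let $\nu$ be an unmarked internal node. Each child $\nu'$ is an entry. Replace $T_{\nu'}$ by an equivalent tree with a largest marking, and extend the main segment of that marking up to $\nu$. This shows $g(\nu)\ge g(\nu')+1$. Since also $\beta(\nu)\ge\beta(\nu')$, Lemma 2.2(a) gives the claim.

Now let $\nu$ be the top of a segment $\sigma$, with walk $W$ from $s$ to $t$ and foot $\nu_*$. Put $U=T_{\nu_*}$ and $\lambda_\sigma=\lambda(n_\sigma)$. Prepending $\sigma$ to the main segment of a largest marking for $U$ shows
$$g(\nu)\ge g(\nu_*)\ge0.$$
Let $\nu'$ be the root of a side subtree of a step $e$ of $\sigma$. Open $\sigma$ at $e$, and continue along the main segment of a largest marking for $T_{\nu'}$. This shows
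$$g(\nu)\ge g(\nu')-d(e).$$
Moreover, $\beta(\nu)-\lambda_\sigma$ is at least $\beta(\nu_*)$ and at least $\beta(\nu')$. By induction, $U$ is $(q-\lambda_\sigma)$-settled, and the side subtrees of $e$ are $(q-\lambda_\sigma+d(e))$-settled.

In any walk of $G_\sigma$ ending at $t$, the step $e$ is followed by at least $d(e)$ further steps. Repeated use of Lemma 2.2(a) therefore gives
$$W'[U]\text{ is }(q-\lambda_\sigma+|W'|)\text{-settled for every walk }W'\text{ of }G_\sigma\text{ ending at }t.\tag{1}$$

If $\sigma$ is not long, take $W'=W$. If a long segment lies in $U$ or in a side subtree, the same applications of Lemma 2.2(a) show that $T_\nu$ is $q$-absorbed.

If $\sigma$ is long, form a linear function $Ax+b$ on its $n_\sigma$ labels. Let $A_{uv}$ be the sum of the values of the edges from $u$ to $v$ in $G_\sigma$. If $\sigma$ is main, let $b_u$ be the corresponding sum for the edges from $u$ to $\star$. If $\sigma$ is closed, let $b$ be the unit vector at $t$.

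At $s$, the $m$-th iterate of this function sums the walks from $s$ to $t$ of length at most $m$ in the main case, and less than $m$ in the closed case. The function is $\lambda_\sigma$-stable. In both cases, Lemma 2.1(a) and (b) give
$$Y(W[U])\lhd\sum_{W':\,s\to t,\ |W'|\le\lambda_\sigma}Y(W'[U]).$$
The trees on the right are distinct by Lemma 3.4 and $q$-settled by (1). By Lemma 2.2(b), $T_\nu$ is $q$-absorbed. ∎

*Proof of Theorem 1.4.* Let $T_0$ have height greater than $\lambda(N)$, and choose $T$ and its marking optimally in the class of $T_0$. A longest path of $T_0$ is a marking, so the optimal size exceeds $\lambda(N)$.

At the root of $T$ we have $g=0$. Lemma 3.3 gives $\sum_\sigma n_\sigma\le N$, and hence $\beta\le\lambda(N)$ at the root. Some segment must therefore be long. By Lemma 3.5, $T$ is $\lambda(N)$-absorbed. So is $T_0$, which has the same value and root label. ∎

## 4 Convergence of Linear Functions

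Fix a $p$-stable semiring and a function $f(x)=Ax+b$ in $N$ variables. Put
$$\varepsilon=\frac1{3p+9}.$$

**Theorem 4.1.** *The function $f$ is $\lfloor(p+2-\varepsilon)N\rfloor$-stable. If $p\le1$ or addition is idempotent, it is $(p+1)N$-stable.*

In this section a walk is a sequence of vertices $v_1,\dots,v_h$ in $\{1,\dots,N\}$. Its value is $A_{v_1v_2}\cdots A_{v_{h-1}v_h}b_{v_h}$. Thus $f^{(q)}(0)_s$ sums the walks from $s$ that have at most $q$ vertices, counted with repetition.

### 4.1 Heaps of Cycles

A *cycle* is a simple directed cycle, considered up to rotation. Loops are allowed. In set operations, a cycle or a path stands for its vertex set.

A *heap* [2, 9] is a word over cycles, considered up to swaps of adjacent disjoint cycles. Deleting the first occurrence of a given letter respects these swaps, as does deleting its last occurrence. Hence common prefixes and suffixes of heaps can be cancelled.

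Fix a vertex set $R$, called the *root*. A word $C_1\cdots C_m$ is *anchored* if each $C_i$ meets $R\cup C_1\cup\cdots\cup C_{i-1}$. This property depends only on the heap.

For a finite multiset $M$ of cycles, let $\#M$ be the number of anchored heaps with content $M$. Call $M$ *connected* if $\#M\ge1$. Equivalently, the intersection graph of $R$ and the members of $M$ is connected. We write sums of multisets with $+$, and put
$$V(M)=R\cup\bigcup_{C\in M}C,\qquad \|M\|=|R|+\sum_{C\in M}|C|.$$

If $B\subseteq M$ are both connected, one fixed suffix extends every anchored word for $B$ to an anchored word for $M$. By cancellation,
$$\#B\le\#M.\tag{2}$$

We need the following part of Viennot's correspondence [9], and include its proof.

**Lemma 4.2.** *The edges of any walk split into a simple path $P$ with the same endpoints and a multiset of cycles that is connected for the root $P$. For a fixed simple path $P$, anchored heaps map injectively to walks with the endpoints of $P$. The image of a heap uses exactly the edges of $P$ and of the heap, with multiplicity.*

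*Proof.* Traverse the walk and erase each cycle as soon as it closes. A simple path remains. Each erased cycle meets the walk left after its removal, so the reversed list of erased cycles is anchored.

Conversely, take an anchored word $C_1\cdots C_m$ and start with $P$. Insert each $C_i$ in turn at the first visit of the current walk to a vertex of $C_i$. Erasure on the new walk proceeds as on the old one, except that it also erases $C_i$. Every cycle erased before $C_i$ is disjoint from it. By induction, the reversed erasure list of the final walk represents the heap $C_1\cdots C_m$. So the walk determines the heap. ∎

### 4.2 Persistent Families

**Definition 4.3.** A *split* of $M$ is a decomposition
$$M=B+U_1+\cdots+U_{p+1}$$
with the following properties. The multiset $B$ is connected. Each $U_i$ has a distinguished member $L_i$, its *leader*, which meets $V(B)$. Each $U_i-L_i$ is connected for the root $L_i$.

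The split is *safe* if at least one of these conditions holds:

- **(S1)** $\#B\ge p+1$.
- **(S2)** The leaders pairwise intersect, and no $U_i-L_i$ contains a copy of any leader.

A *reduct* of the split is a multiset $B+U_{i_1}+\cdots+U_{i_r}$ with $0\le r\le p$, where indices may repeat. Reducts are connected.

A family of connected multisets is *persistent* if it contains a reduct of every safe split of each of its members.

Fix $q$ and a simple path $P$ from $s$, used as the root. Put $z=f^{(q)}(0)_s$. For a multiset $U$ of cycles, let $y(U)$ be the product of its edge weights. Let $Y(U)$ be $y(U)$ times the value of $P$. Define
$$X_{P,q}=\{M\text{ connected}:\ \|M\|>q,\text{ and }z\text{ does not absorb }Y(M)\}.$$

**Lemma 4.4.** *The family $X_{P,q}$ is persistent. If $p\le1$ or addition is idempotent, it contains a reduct of every split of each of its members, safe or not.*

*Proof.* Take a split of $M\in X_{P,q}$. Let $\mathcal U$ be the set of distinct multisets among the $U_i$, and let $u=\sum_{U\in\mathcal U}y(U)$. Then
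$$Y(M)\preceq Y(B)u^{p+1}\lhd Y(B)u^{(p)}=\sum_{M'}c(M')\,Y(M').\tag{3}$$
Here $M'$ ranges over the reducts, and $c(M')$ counts the words of length at most $p$ over $\mathcal U$ that produce $M'$. We claim that, in each case covered by the lemma,
$$c(M')\,Y(M')\preceq \#M'\cdot Y(M').\tag{4}$$

For idempotent addition this follows from $\#M'\ge1$. For $p\le1$ we have $c(M')=1$. Under (S1), it follows from (2) and Lemma 2.1(d).

Assume (S2). Fix an anchored word $w_B$ for $B$. For each $U\in\mathcal U$, fix a word $w_U$ that starts with its leader and in which each later cycle meets an earlier one. Send a word $U'_1\cdots U'_r$ over $\mathcal U$ to the anchored heap $w_Bw_{U'_1}\cdots w_{U'_r}$.

To see that this map is injective, first cancel $w_B$. Say that an occurrence of a cycle *follows* another if they are joined by a left-to-right chain of occurrences in which consecutive cycles intersect. This order is invariant under swaps. By (S2), the occurrences of leaders are exactly the first letters of the $r$ blocks, and they form a chain. The last leader and its followers make up exactly $U'_r$. We can therefore recover $U'_r$, cancel its word, and repeat. Hence $c(M')\le\#M'$, which proves (4).

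Suppose no reduct belongs to $X_{P,q}$. By (4) and Lemma 4.2, the terms of (3) with $\|M'\|\le q$ sum to an element $\preceq z$. The other terms are absorbed by $z$. By Lemma 2.1, $z$ absorbs $Y(M)$, a contradiction. ∎

The rest of the argument is combinatorial. For a vertex set $D$, define the *weight* $|C|_D=|C\cap D|$, and put
$$\|M\|_D=|R|_D+\sum_{C\in M}|C|_D.$$

**Lemma 4.5.** *For every root $R$ and vertex set $D$, every nonempty persistent family has a member $M$ with $\|M\|_D\le(p+2-\varepsilon)|D|$.*

We first derive the theorem from this lemma.

*Proof of Theorem 4.1.* By Lemma 4.2, it suffices to show that every $X_{P,q}$ is empty. For $q=\lfloor(p+2-\varepsilon)N\rfloor$ this follows from Lemmas 4.4 and 4.5, with $D$ the set of all vertices.

Now let $p\le1$ or let addition be idempotent, and put $q=(p+1)N$. Suppose $X_{P,q}$ is nonempty, and take a member $M$ with the fewest cycles. Since $\|M\|>(p+1)N$, the intersection graph of $P$ and the members of $M$ has a clique of $p+2$ nodes.

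Take a shortest path from $P$ to this clique, attach the other $p+1$ clique nodes to its end, and extend to a spanning tree rooted at $P$. The tree has at least $p+1$ leaves other than $P$. Taking $p+1$ of them as singletons $U_i$ gives a split. All its reducts have fewer cycles than $M$, which contradicts Lemma 4.4. ∎

### 4.3 Small Members of Persistent Families

We use a theorem of Erdős and Gallai [3], with a short proof for completeness.

**Lemma 4.6.** *A graph with vertex cover number at least $k$ has an induced subgraph with $k+d$ vertices and independence number $d$, for some $d\le k$.*

*Proof.* Take a minimal induced subgraph with cover number at least $k$. Its cover number is exactly $k$, and each of its vertices is missed by some maximum independent set.

Suppose a maximum independent set $I$ has more than $k$ vertices. Its neighborhood $\Gamma(I)$ is then smaller than $I$. Choose a minimal $J\subseteq I$ with $|\Gamma(J)|<|J|$, and choose $v\in J$. By Hall's theorem, $J-v$ can be matched onto $\Gamma(J)$. An independent set that misses $v$ thus has at most $|J|-1$ vertices in $J\cup\Gamma(J)$. Replacing them by $J$ enlarges it, a contradiction. ∎

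*Proof of Lemma 4.5.* Let $X$ be the family. We use induction on the number of distinct cycles that occur in its members, for all $R$ and $D$ at once. If none occur, the empty multiset satisfies the bound. Assume that some do.

**Step 1: choosing a base.** Start with $B_0=\emptyset$, and write $H_i=V(B_i)$ and $h_i=|H_i|_D$. A *candidate for $B_i$* is a cycle that meets $H_i$ and occurs in a member of $X$ containing $B_i$.

If some candidate has weight greater than $h_i$, let $C_{i+1}$ be a heaviest candidate and put $B_{i+1}=B_i+C_{i+1}$. This cycle is not in $B_i$, so $B_{i+1}$ is again contained in a member of $X$. The numbers $h_i$ increase, so the process stops at some index $r$.

The cycle $C_{i+2}$ does not meet $H_i$. Otherwise it would be a candidate for $B_i$ of weight greater than $h_{i+1}\ge|C_{i+1}|_D$. Thus each vertex lies in at most two of $R,C_1,\dots,C_r$.

Put $\ell=h_r$ and $\pi=h_r-h_{r-1}$, with $H_{-1}=\emptyset$ and $h_{-1}=0$. We choose $B$ among the $B_i$, and write $H=V(B)$ and $h=|H|_D$. The choice will ensure that all candidates for $B$ have weight at most $\ell$, and that
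$$h\le\ell,\qquad \|B\|_D+p\ell\le(p+2)h-3\varepsilon\ell.\tag{5}$$
Note that $3\varepsilon=1/(p+3)$.

- If $\pi\ge\ell/(p+3)$, take $B=B_r$. Then $h=\ell$ and $\|B\|_D\le2h-\pi$, which gives (5).
- Otherwise $r\ge1$, and we take $B=B_{r-1}$. Then $h=\ell-\pi$, and candidates have weight at most $|C_r|_D\le\ell$. The set $C_r\cap H$ has weight greater than $h-\pi$. It avoids $H_{r-2}$, so its vertices are counted only once in $\|B\|_D$. Hence $\|B\|_D\le h+\pi=\ell$. Now (5) follows from $(p+1)\ell=(p+2)h+(p+2)\pi-\ell$.

**Step 2: fixing the cycles that meet the base.** Write each member of $X$ containing $B$ as $B+\Lambda+Z$, where the cycles of $\Lambda$ meet $H$ and those of $Z$ avoid $H$. Fix a $\Lambda$ that occurs in this way and has the smallest number $m$ of members. Put
$$R'=V(B+\Lambda),\qquad X'=\{Z\text{ avoiding }H:\ B+\Lambda+Z\in X\}.$$

The family $X'$ is nonempty. It is persistent for the root $R'$, because adding $B+\Lambda$ to the first part of a safe split of $Z$ gives a safe split of $B+\Lambda+Z$. Some cycle occurring in $X$ meets $R$, so fewer cycles occur in $X'$. The induction hypothesis therefore applies to $X'$.

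We claim two facts.

- **(i)** No $p+1$ members of $\Lambda$ pairwise intersect.
- **(ii)** Suppose $Z\in X'$, and $\Lambda'\subseteq\Lambda$ omits at least $p+1$ members. Then every connected $B'\subseteq B+\Lambda'+Z$ has $\#B'\le p$.

To prove them, remove any $p+1$ members $L_1,\dots,L_{p+1}$ of $\Lambda$ from $B+\Lambda+Z$. Let $B^*$ be the largest connected submultiset of what remains. It contains $B$ and the rest of $\Lambda$.

The remaining cycles outside $B^*$ belong to $Z$. Each component of their intersection graph meets some $L_i$, and we assign it to one such $L_i$. This gives a split with first part $B^*$ and leaders $L_i$. The assigned cycles avoid $H$, so none is a copy of a leader.

Every reduct contains $B$ and has fewer than $m$ further cycles meeting $H$. No reduct is therefore in $X$, and the split is not safe. The failure of (S2) gives (i). The failure of (S1), together with (2), gives (ii).

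**Step 3: the weight of $\Lambda$.** Let $k=\max(m-p,0)$. Form a graph on the $m$ members of $\Lambda$, joining two when they are disjoint. By (i), its vertex cover number is at least $k$. Lemma 4.6 gives $\Lambda_0\subseteq\Lambda$ with $k+d$ members, where $d\le k$, such that each vertex lies in at most $d$ of them.

Let $a(w)$ and $a_0(w)$ count the members of $\Lambda$ and of $\Lambda_0$ that contain $w$. Put $E=(D\cap R')\setminus H$. The members of $\Lambda_0$ have total weight at most $dh+\sum_{w\in E}a_0(w)$. There are at most $p-d$ other members, each of weight at most $\ell$. With (5) we obtain
$$\|B+\Lambda\|_D\le(p+2)h-3\varepsilon\ell+\sum_{w\in E}a_0(w).\tag{6}$$

**Step 4: the case $k\le1$.** The last sum in (6) is at most $|E|$. Apply induction to $X'$, with root $R'$ and vertex set $D\setminus H$. It gives $Z\in X'$ with
$$|E|+\sum_{C\in Z}|C|_D\le(p+2-\varepsilon)|D\setminus H|.$$
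Together with (6) and $h\le\ell$, this proves the bound for $B+\Lambda+Z$.

**Step 5: the case $k\ge2$.** Put $D'=D\setminus R'$. By induction there is $Z\in X'$ with
$$\sum_{C\in Z}|C|_{D'}\le(p+2-\varepsilon)|D'|.\tag{7}$$
Choose such a $Z$ with the fewest members. Let $j(w)$ count its members that contain $w$. We claim that
$$\min(k-1,a(w))+j(w)\le p+1\qquad\text{for all }w\in E.\tag{8}$$

Suppose (8) fails at $w$, and put $t=\min(k-1,a(w))$ and $j=j(w)$. We have $t\ge1$ since $w\in R'\setminus H$, and $t\le p$ by (i). Hence $j\ge2$.

Let $B'$ consist of $B$, of $t$ members of $\Lambda$ through $w$, and of all members of $Z$ through $w$. It omits $m-t\ge p+1$ members of $\Lambda$, so $\#B'\le p$ by (ii).

Anchored words for $B'$ can be formed from a word $w_B$ for $B$, then one of the chosen members $L$ of $\Lambda$, then the other $t+j-1\ge p+1$ cycles in any order. These cycles all contain $w$, so different orders give different heaps. Unless they are all equal, they have at least $p+1$ different orders. Hence they are all equal. Since $\Lambda$ and $Z$ have no cycle in common, $t=1$, and the members of $Z$ through $w$ are $j\ge p+1$ copies of one cycle $C$.

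There are two possibilities.

- Another cycle $C'\ne C$ of $Z$ meets $C$. Then the words $w_BLC^iC'C^{j-i}$, for $1\le i\le j$, give at least $p+1$ anchored heaps for $B'+C'$. This contradicts (ii).
- No other cycle of $Z$ meets $C$. Then removing $p+1$ copies of $C$ leaves $Z$ connected for the root $R'$. These copies, taken as singletons, give a split satisfying (S2). So $X'$ contains a proper submultiset of $Z$. It still satisfies (7), contrary to the choice of $Z$.

This proves (8).

Recall that $a_0(w)\le\min(k,a(w))$. By (8), the sum $a_0(w)+j(w)$ is at most $p+1$ if $a_0(w)<k$, and at most $p+2$ if $a_0(w)=k$. The total weight of $\Lambda_0$ is at most $2k\ell$, so at most $2\ell$ vertices of $E$ have $a_0(w)=k$. Therefore
$$\sum_{w\in E}\bigl(a_0(w)+j(w)\bigr)\le(p+2-\varepsilon)|E|+2\varepsilon\ell.$$
Combining this with (6) and (7) gives
$$\|B+\Lambda+Z\|_D\le(p+2)h-\varepsilon\ell+(p+2-\varepsilon)(|E|+|D'|)\le(p+2-\varepsilon)|D|.\qquad∎$$

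## 5 Lower Bounds

We begin with the cycle construction of [1, Sec. 5.5], placed over an idempotent semiring.

**Example 5.1.** Take polynomials in $y$ with Boolean coefficients, subject to $y^{p+1}=0$. A nonzero product of $p+1$ monomials has a factor $1$, so this semiring is $p$-stable. Consider the system $v_i=v_{i+1}$ for $i<N$, and $v_N=1+yv_1$. After $q$ steps, $v_1$ equals $\sum_{i<\lfloor q/N\rfloor}y^i$. The system therefore needs $(p+1)N$ steps.

For the rest of the section, let $p\ge6$ and $r=\lfloor p/2\rfloor-1$. Thus $r\ge2$ and $2r\le p-2$.

**Theorem 5.2.** *There is a finite $p$-stable semiring over which, for every $N\ge2$, some linear function in $N$ variables needs at least $(p+2)N-\lceil N/r\rceil$ steps.*

### 5.1 The Semiring

We work in $\mathbb N[x,y,c]$ and assign *caps* to the following monomials.

| Type | Monomials | Range | Cap |
|---|---|---|---|
| I | $y^j,\ xy^j$ | $1\le j\le2r$ | $0$ |
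| II | $xcy^j$ | $1\le j\le2r$ | $2$ |
| III | $xc^py^j$ | $1\le j\le2r$ | $0$ |
| IV | $xc^{p-1}y^j$ | $r<j\le2r$ | $0$ |

Other monomials have no cap. A polynomial is *admissible* if none of its coefficients exceeds its cap.

**Lemma 5.3.** *Let $b$ be a monomial and $u$ a polynomial. If $bu^{(p)}$ is admissible, then $bu^{p+1}$ contains no capped monomial.*

*Proof.* Suppose $\mu=bu_1\cdots u_{p+1}$ is capped, where the *factors* $u_i$ are monomials of $u$. Call a monomial *available* if it is $b$ times a product of at most $p$ factors, with repetition allowed. Its coefficient in $bu^{(p)}$ is at least the number of distinct orders of those factors. In particular, no monomial of type I, III or IV is available.

Call a factor *pure* if it is a positive power of $y$. We use two observations.

- **(A)** If $b$ or some $bu_i$ contains $y$, then it contains $c$. Otherwise this available divisor of $\mu$ would have type I.
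- **(B)** It is impossible that $b=c$ while both $x$ and some $y^a$ with $1\le a\le r$ are factors. Otherwise $xcy^{2a}$ would have coefficient at least $3$ in $bu^{(p)}$.

**Type I.** Either $b$ or some $bu_i$ contains $y$, and none contains $c$. This contradicts (A).

**Type II.** The degree of $\mu$ is at most $p$, so some factor is $1$. Omit it. If the other $p$ factors are not all equal, $\mu$ has coefficient at least $p$ in $bu^{(p)}$. If they are all equal, they equal $1$, since no exponent of $\mu$ reaches $p$. The coefficient is then at least $p+1$. Both cases exceed the cap.

For types III and IV no factor is $1$, since otherwise $\mu$ itself would be available.

**Type III:** $\mu=xc^py^j$. Suppose first that there is a pure factor $y^a$. Omitting it gives type III unless $a=j$. So $a=j$. By (A), $c$ divides $b$. The other $p$ factors are nontrivial and share at most $p$ letters. Hence $b=c$ and these factors are $x,c,\dots,c$. By (B), $j>r$. Omitting one factor $c$ then gives type IV, a contradiction.

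Suppose next that no factor is pure. Each factor then contains exactly one of the $p+1$ letters of $xc^p$, and $b$ contains none. By (A), $b=1$ and the factor containing $x$ is $x$. The other $p$ factors have the form $cy^{a_i}$, with $\sum a_i=j<p$. So one of them is $c$, and one is $cy^a$ with $1\le a\le j$.

If $j>r$, omitting $c$ gives type IV. Otherwise let $t$ be least with $ta>r$. Then $ta\le2r$ and $t\le r+1\le p-1$. The monomial $x(cy^a)^tc^{p-1-t}$ is available and has type IV, a contradiction.

**Type IV:** $\mu=xc^{p-1}y^j$. At most $p$ factors contain $x$ or $c$, so one is pure. By (A), $c$ divides $b$. It follows that at least two factors are pure.

Suppose $c$ is a factor. Replace two pure factors by one more $c$. The result has type III unless those two factors contain all the letters $y$. In that case the other $p-1$ factors share at most $p-1$ letters, so $b=c$ and $x$ is a factor. The smaller pure factor has exponent at most $j/2\le r$, contradicting (B).

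So $c$ is not a factor. At least $p$ factors do not contain $x$, and each of them is divisible by $y$ or by $c^2$. Together they contain at most $j$ letters $y$ and at most $p-2$ letters $c$. Hence $p\le j+(p-2)/2$, which gives $j\ge r+2$.

If $y$ is a factor, omitting it gives type IV. Otherwise these $p$ factors all have degree at least two. Then $2p\le j+p-2$, contradicting $j\le p-2$. ∎

Let $\sim$ be the equivalence relation on $\mathbb N[x,y,c]$ generated by
$$g+bu^{(p)}\sim g+bu^{(p+1)},\qquad g\sim g+b\mu\quad\text{for }\mu\in\{x^2,\,c^{p+1},\,y^{2r+1}\},$$
where $g,u$ are polynomials and $b$ is a monomial. This relation is preserved by addition and by multiplication with monomials, so it is a congruence.

Let $S_p$ be the quotient. It is $p$-stable by construction. It is finite, because only finitely many monomials are nonzero and $p+1\sim p+2$.

Each generating relation preserves admissibility in both directions. Removing terms cannot violate a cap. Adding $bu^{p+1}$ is covered by Lemma 5.3, and the monomials $b\mu$ have no cap. Hence **an admissible polynomial and an inadmissible polynomial are different in $S_p$.**

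### 5.2 The Program

*Proof of Theorem 5.2.* Put $m=\lceil N/r\rceil$ and $n=N-m\ge1$. We subdivide Example 1.1:
$$\begin{aligned}v_i&=v_{i+1}\quad(i<n),& v_n&=1+xv_1+cw_1,\\ w_i&=w_{i+1}\quad(i<m),& w_m&=v_1+yw_1.\end{aligned}$$
Compute the iterates of $v_1$ in $\mathbb N[x,y,c]$. A walk with value $x^ic^ky^j$ has
$$(1+i+k)n+(k+j)m$$
vertices. Put $q=(p+2)N-m$, and consider the four types.

- No walk has a value of type I, since reaching the $w_i$ requires $c$.
- Each value of type II belongs to exactly two walks. The edge $x$ comes before or after the single excursion to the $w_i$.
- A walk of type III has at least $(p+2)n+(p+1)m=q$ vertices. Equality holds for the walks of value $xc^py$.
- A walk of type IV has at least $(p+1)n+(p+r)m=q+rm-N\ge q$ vertices.

So iterate $q-1$ of $v_1$ is admissible and iterate $q$ is not. They differ in $S_p$, and at least $q$ steps are needed. ∎

The same bound holds over $S_p$ for $N=1$, where it equals $p+1$. Indeed, if every system $v=1+uv$ converged in $p$ steps, then $S_p$ would be $(p-1)$-stable. Theorem 4.1 would bound two-variable systems by $2p+1$ steps, whereas Theorem 5.2 gives one that needs $2p+3$.

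All systems in this section are groundings of the single linear program
$$T(X)\ \text{:-}\ B(X)\oplus\bigoplus_Y E(X,Y)\otimes T(Y).$$

## 6 Convergence in Stable POPS

We recall the definitions from [1, Sec. 2]. A POPS satisfies the commutative semiring axioms, except possibly $0\cdot u=0$. It has a partial order with a least element $\bot$, and both operations are monotone. Under the assumption $u\cdot\bot=\bot$, the core $\{u+\bot:u\in P\}$ is a semiring with zero $\bot$. The map $\kappa(u)=u+\bot$ preserves sums and products and fixes the core pointwise.

*Proof of Theorem 1.2.* The lower bounds were proved in Sec. 5. For the upper bounds, let $\lambda(n)=\lfloor(p+2-\varepsilon)n\rfloor$ in item 1, and $\lambda(n)=(p+1)n$ in item 2. Both functions are superadditive and satisfy $\lambda(n)\ge n$. By Theorems 4.1 and 1.4, polynomial functions in $N$ variables over the core are $\lambda(N)$-stable.

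Let $f$ be a polynomial function over $\mathbf P$. Following [1, Sec. 5.4], call a variable *recursive* if it lies on a cycle of the dependency graph, or depends transitively on a variable that does. The non-recursive variables form an acyclic system, so they reach their final values within $N$ steps.

The polynomial of a recursive variable has a monomial that contains a recursive variable. Since $(u+\bot)v=uv+\bot$ and $(u+\bot)+v=(u+v)+\bot$, induction shows that all iterates of recursive variables lie in the core.

These iterates therefore equal their images under $\kappa$. The images are the corresponding iterates of the function over the core obtained by applying $\kappa$ to the coefficients of $f$. They are final after $\lambda(N)$ steps. ∎

**Remark 6.1.** For $N=1$, the theorem says that every polynomial is $(p+1)$-stable. An example in [1, Sec. 5.3] asserts that three steps can be needed when $p=1$, because new monomials appear at the third step. Those monomials are in fact absorbed. For $f(x)=\sum_i a_ix^i$ and $u=\sum_{i\ge1}a_ia_0^{i-1}$, the second iterate is $a_0(1+u)$. When $p=1$, it absorbs every summand of $a_0u^k$ for $k\ge2$.

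## 7 Related Work

The framework, the characterization by stability, and the reduction to the core are due to Abo Khamis et al. [1]. They also proved the optimal bound $N$ for $p=0$. Im et al. proved the bound $O((p+1)N^3)$ for linear programs [6], and a polynomial bound for general programs that also depends on the number of coefficients and on the degree [7]. A cubic lower bound claimed in the conference version of [6] was withdrawn in the revised version.

The closest work is that of Frisk et al. [5]. The absorption used in (3), which treats a product of $p+1$ different factors through the stability of their sum, is their Parallel Absorption Lemma. They also decompose a walk into a path and cycles, and reduce the cycles level by level while carrying the attached cycles along. Condition (S2) extends their replacement at a common vertex. Their procedure leaves up to $2p+1$ visits to each vertex. The gain in Sec. 4 comes from condition (S1), which uses the number of walks with the same value, together with the choice of base and the count in Lemma 4.5.

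Heaps originate in the partially commutative monoids of Cartier and Foata [2], and their correspondence with walks is due to Viennot [9]. The expansion of iterates into parse trees appears in Esparza, Kiefer and Luttenberger [4]. Moving a closed segment from one place in a tree to another is familiar from proofs of Parikh's theorem [8].

## 8 Conclusions

Over $p$-stable commutative semirings, naïve evaluation needs $(p+2)N-\Theta(\lceil N/(p+1)\rceil)$ steps in the worst case. Any excess over $(p+1)N$ requires non-idempotent addition. Non-linear rules add nothing to a superadditive bound, so further bounds of this kind need only be proved for linear functions.

We have determined $\tau(p,N)$ exactly when $p\le1$, when $N=1$, and when $p\ge2N+2$. In the remaining range, the deficit $(p+2)N-\tau(p,N)$ is determined only up to a constant factor, and its exact value is left open.
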